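# Near-Optimal $H_\infty$ Control of Jump Systems Over Many Bursty Channels by an LMI of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-feedback $H_\infty$ control of a Markovian jump linear system whose $m$ actuators are reached through independent Gilbert-Elliott channels with acknowledgments. The known exact solution uses $2^m$ coupled Riccati equations per plant mode. Suppose that each channel is nonnegatively correlated in time and has transition probabilities in $[\beta,1-\beta]$. For fixed $\beta$ and $\varepsilon$, we construct a linear matrix inequality (LMI) of size polynomial in $m$ and in the size of the plant. Each solution yields a randomized mean-square stabilizing controller that uses polynomially many operations per step. The best level certified is at most $1+\varepsilon$ times the optimal level for channels whose arrival probabilities are reduced by the factor $1-\varepsilon$. No structure, stability margin or conditioning is required of the plant. The degree of the polynomial is large and depends on $\beta$ and $\varepsilon$. For negatively correlated channels, the same approximation problem is NP-hard.

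## I. Introduction

Packet losses in a control network tend to come in bursts. The Gilbert-Elliott model describes this by a two-state Markov chain. With one channel per actuator, a network of $m$ channels has $2^m$ states, and the optimal controller depends on which of them was last acknowledged.

Control over memoryless lossy channels is treated in [2], [3] for quadratic costs and in [4] for the minimax criterion. Memoryless losses are a form of multiplicative white noise, for which state-feedback design reduces to LMIs of polynomial size [5]. Quadratic control with Markovian losses is treated in [6], [7].

The starting point of this paper is the work of Mazumdar, Krishnaswamy and Majhi [1]. They solve the $H_\infty$ game for a Markovian jump linear system (MJLS) over $m$ Gilbert-Elliott channels, with one Riccati equation for each plant mode and each loss pattern. Their two-channel example displays the critical level $\gamma_c$ and the arrival probabilities at which it becomes infinite. Finding these quantities from their equations takes effort exponential in $m$.

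The closest work on this obstacle concerns the dual estimation problem. Xu, Gu, Gupta and Tang [8] replace $2^m$ conditions by $2m$ through a Wonham decomposition, and obtain a sufficient condition and a locally optimal estimator. The mode reduction of [9] has guarantees when the modes form clusters with nearly equal dynamics. We know of no condition of subexponential size that comes arbitrarily close to the optimum for general plants.

This paper gives such a condition. Let $v_l$ and $\mu_l$ be the arrival probabilities of channel $l$ after an arrival and after a loss. Assume $\beta\le\mu_l\le v_l\le1-\beta$. For fixed $\beta$ and $\varepsilon$, we construct an LMI of polynomial size whose optimal level $\hat\gamma$ satisfies
$$\gamma_c(v,\mu)\ \le\ \hat\gamma\ \le\ (1+\varepsilon)\,\gamma_c\big((1-\varepsilon)v,(1-\varepsilon)\mu\big)\tag{1}$$
for every plant. Infinite values are allowed, so (1) also brackets the boundary of the stabilizability region. The exponent in the size bound is too large for direct use. The result shows that exponential growth in $m$ is not inherent in near-optimal design.

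The proof rests on two facts. First, after a small independent loss is added to each channel, the $2^m$ solutions of the quadratic control problem are comparable, up to a factor independent of $m$ and of the plant. Second, a relaxed game has a storage function whose terms each involve a bounded number of channels. Several known ideas are used along the way: scaled small-gain multipliers [5], polynomial approximation of an inverse operator [11], [12], sandwiching polynomials for bounded independence [13], and small sample spaces with prescribed marginals [14].

Section II states the problem and introduces the relaxed game. Section III proves (1). Section IV gives the example showing NP-hardness when $v_l<\mu_l$. Section V concludes.

***Notation:*** $\|x\|_X^2=x^TXx$, and inequalities between symmetric matrices are in the semidefinite order. An asterisk as a superscript denotes an adjoint. A superscript $+$ denotes the next value of a variable. For $s\in\{0,1\}^m$, $s^{l\to a}$ is $s$ with entry $l$ set to $a$. Constants in $O_\beta(\cdot)$ depend only on $\beta$.

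## II. Problem Formulation

The plant is
$$\begin{aligned}x_{k+1}&=A(r_k)x_k+B(r_k)u^a_k+D_1(r_k)w_k,\\ z_k&=C(r_k)x_k+D(r_k)u^a_k,\end{aligned}\tag{2}$$
with arbitrary real matrices. Here $r_k$ is a Markov chain with $M$ states and transition probabilities $p_{ij}$. The applied input is $u^a_{l,k}=\xi_{l,k}u_{l,k}$ for $l=1,\dots,m$. The chains $\xi_{l,k}\in\{0,1\}$ are independent of each other and of $r_k$, and
$$\Pr(\xi_{l,k}=1\mid\xi_{k-1}=s)=\pi_l(s):=\mu_l+\lambda_ls_l,\qquad\lambda_l:=v_l-\mu_l .$$
Except in Section IV, we assume
$$0<\beta\le\mu_l\le v_l\le1-\beta\quad\text{for all }l,\tag{3}$$
and we write $\theta=1-\beta$.

At time $k$ the controller knows $x_{0:k}$, $r_{0:k}$ and $\xi_{-1:k-1}$, and it may toss private coins. The disturbance may depend on the same data and on all coins tossed before time $k$.

**Definition 1.** A level $\gamma$ is *achievable* if there are a controller and constants $\kappa,C_0>0$ such that
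$$\sum_{k<N}\mathbb E\big[\|z_k\|^2+\kappa\|x_k\|^2+\kappa\|u_k^a\|^2\big]\le(\gamma^2-\kappa)\sum_{k<N}\mathbb E\|w_k\|^2+C_0\|x_0\|^2$$
for all $N,x_0,r_0,\xi_{-1}$ and all disturbances. The infimum of the achievable levels is $\gamma_c(v,\mu)\in[0,\infty]$. $\square$

**Note 1.** By Lemma 1 below, laws $u_k=\Gamma(r_k,\xi_{k-1})x_k$ suffice. Conversely, a mean-square stabilizing law of this form has a finite gain from $(x_0,w)$ to $x$. Hence $\gamma_c$ is the infimal $\mathcal L_2$ gain, in the worst initial mode, over the stabilizing laws of the form used in [1]. It is finite exactly when the plant is mean-square stabilizable. $\square$

*Problem:* Find a design condition of polynomial size that satisfies (1).

The following terms are used throughout.

**(a) Letters.** Channel $l$ can be driven by independent letters $\omega_l\in\{0,*,1\}$ with probabilities $1-v_l$, $\lambda_l$ and $\mu_l$. The letter $0$ forces a loss, $1$ forces an arrival, and $*$ repeats the previous outcome. Let $\nu$ be the product law of $\omega=(\omega_1,\dots,\omega_m)$. Every other law of $\omega$ below has the same one-channel marginals. Letter vectors are independent over time and independent of $r_k$.

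**(b) Timers.** Given a restart value $K\in\{1,2,\dots,\infty\}$, the timer of channel $l$ evolves by
$$h_l^+=\begin{cases}0,&\omega_l=0,\\ \max(h_l-1,0),&\omega_l=*,\\ K,&\omega_l=1.\end{cases}$$
For $K=\infty$, timers in $\{0,\infty\}$ are just the channel states. For a law $\nu_1$, let $\mathcal H(\nu_1)$ be the set of timer vectors reachable from $0$. If $K<\infty$, then after $K$ steps the timers no longer depend on their initial values. In particular,
$$|\mathcal H(\nu_1)|\le(1+|\operatorname{supp}\nu_1|)^K.\tag{4}$$

**(c) The relaxed game $\mathcal G(\nu_1,K,\rho)$.** Fix $\gamma$, a number $\rho>0$ and weights $b_l(i)>0$. At the state $(x,i,h)$, the controller chooses functions $f_l:\{0,*,1\}\to\mathbb R$ with $f_l(0)=0$. The opponent chooses $w$ and functions $e_l$ with $\mathbb Ee_l(\omega_l)=0$. Functions that agree almost surely are identified. Then $\omega\sim\nu_1$ is drawn, and (2) is run with
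$$u^a_l=f_l(\omega_l)+e_l(\omega_l).$$
With $\|f\|_b^2=\sum_lb_l(i)\,\mathbb Ef_l(\omega_l)^2$, the stage payoff is
$$\psi_\rho=\mathbb E\|z\|^2+\rho\|f\|_b^2+\beta^{-1}\sum_{l:\,h_l=0}b_l(i)\lambda_lf_l(*)^2-\gamma^2\|w\|^2-\|e\|_b^2 .$$
A real channel in the loss state cannot act on the letter $*$. The game permits this at a price, and $e$ will account for the resulting error. The timers enter only the price, not the dynamics.

**(d) Certificates.** Consider a set of timer vectors that contains $0$ and is closed under the updates. A *certificate* on this set consists of matrices $X(i,h)\ge0$ and linear laws $f=F(i,h)x$ such that
$$\psi_\rho+\mathbb E\|x^+\|^2_{X(r^+,h^+)}<\|x\|^2_{X(i,h)}\qquad\text{for all }(x,w,e)\ne0.\tag{5}$$

**Note 2.** Put $\psi^\kappa_\rho=\psi_\rho+\kappa(\|x\|^2+\|w\|^2+\|e\|_b^2)$. A certificate still satisfies (5) with $\psi_\rho^\kappa$ when $\kappa>0$ is small. Conversely, the non-strict inequality with $\psi_\rho^\kappa$ implies (5). $\square$

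## III. Main Results

We first collect two facts about finite horizon games. We then pass from the original problem to the relaxed game, and reduce that game to polynomial size.

### A. Finite Horizon Games

The first lemma is standard dynamic programming, as in [1], [10]. We include the proof because our controllers may be randomized.

**Lemma 1.** Consider a system with finitely many observed modes $\sigma$. After $u$ and $w$ are chosen, a finitely valued symbol is drawn and observed. Its law depends only on $\sigma$, and it determines $\sigma^+$ and a linear map $(x,u,w)\mapsto(z,x^+)$. Assume $\mathbb E\|z\|^2\ge\kappa\|u\|^2$ for some $\kappa>0$. Suppose some controller ensures
$$\sum_{k<N}\mathbb E\|z_k\|^2\le\gamma_1^2\sum_{k<N}\mathbb E\|w_k\|^2+C_0\|x_0\|^2$$
for all horizons, initial conditions and disturbances. Then for each $\gamma>\gamma_1$ there are $X(\sigma)\ge0$ and laws $u=\Gamma(\sigma)x$ with
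$$\mathbb E\big[\|z\|^2+\|x^+\|^2_{X(\sigma^+)}\big]\le\|x\|^2_{X(\sigma)}+\gamma^2\|w\|^2 .$$

*Proof:* Run the min-max Riccati recursion at level $\gamma$, starting from $0$. Suppose that strict concavity in $w$ first fails at some horizon and mode. Then some $w_0\ne0$ makes the one-step form nonnegative at $x=0$, $u=0$. Take $x_0=0$, play $\pm w_0$, and afterwards play the saddle-point disturbance. Averaged over the sign, the payoff is nonnegative against every controller. This contradicts $\gamma_1<\gamma$.

The iterates $X_N$ therefore exist. They increase with $N$, and playing the saddle-point disturbance shows that $X_N\le C_0I$. The gains are bounded, since $\kappa\|\Gamma_Nx\|^2\le\|x\|^2_{X_N}$. Now pass to the limit along a subsequence. $\square$

Next consider the relaxed game over $N$ steps, with the extra terms of Note 2. Fix $r_0$, and regard $(f,w,e)$ as functions on the tree of histories $(r_{0:k},\omega_{0:k-1})$ of positive probability. Attach a nonnegative quadratic terminal cost to each leaf. Give the sequences $f$ the inner product defined by $\langle f,f\rangle=\sum_k\mathbb E\|f_k\|_b^2$.

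The total price of $f$ is $\langle f,Rf\rangle$, where the diagonal operator $R$ multiplies $f_{l,k}(\omega_{l,k})$ by
$$\rho+\beta^{-1}\mathbf 1\{h_{l,k}=0,\ \omega_{l,k}=*\}.\tag{6}$$
We allow any positive diagonal $R$ in place of (6), and denote the total payoff by $J_R(x;f,w,e)$. Call $R$ *regular* if the backward recursion is strictly concave in $(w,e)$ at every node. The value is then $\|x\|^2_{X_R}$ with $X_R\ge0$.

**Lemma 2.** Fix the tree and the terminal costs.

(a) If $\bar R$ is regular and $0<R\le\bar R$, then $R$ is regular and $X_R\le X_{\bar R}$.

(b) If $R$ is regular, the quadratic form $J_R(0;\cdot)$ is nondegenerate. The unique stationary point of $J_R(x;\cdot)$ is generated by the saddle-point feedback. Let $Q_Rx$ be its $f$-part, and let $G_R$ be the $(f,f)$ block of the inverse of the operator representing $J_R(0;\cdot)$. For regular $R,R'$ and $S=R'-R$,
$$X_{R'}=X_R+Q_R^*(S-SG_{R'}S)Q_R,\tag{7}$$
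$$Q_R=(I+G_RS)Q_{R'},\qquad(I+G_RS)^{-1}=I-G_{R'}S.\tag{8}$$

(c) Let $R$ be regular and let $W>0$ be diagonal. If $R+W$ is regular, then $G_R\ge-W^{-1}$. If $R-W>0$, then $G_R\le W^{-1}$.

*Proof:* Claim (a) follows by backward induction.

For (b), write $\phi_k=(f_k,w_k,e_k)$ and let $L_kx_k$ be the saddle-point feedback. Completing squares gives
$$J_R=\|x\|^2_{X_R}+\sum_k\mathbb E\big[(\phi_k-L_kx_k)^TM_k(\phi_k-L_kx_k)\big].$$
The $f$ block of $M_k$ is positive definite and its $(w,e)$ block is negative definite, so $M_k$ is invertible. The change of variables $\phi_k\mapsto\phi_k-L_kx_k$ is causal and invertible. This proves nondegeneracy and identifies the stationary point.

Now expand $J_{R'}=J_R+\langle f,Sf\rangle$ about the stationary point of $J_R$, and put $q=Q_Rx$. The constant term is $\|x\|^2_{X_R}+\langle q,Sq\rangle$, and the linear term is $2\langle Sq,\cdot\rangle$. Solving for the new stationary point gives (7) and $Q_{R'}=(I-G_{R'}S)Q_R$. The resolvent identity $G_R-G_{R'}=G_RSG_{R'}$ then gives (8).

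For (c), if $R+W$ is regular, then $J_{R+tW}(0;\cdot)$ is nondegenerate for $0\le t\le1$. Hence $I+tW^{1/2}G_RW^{1/2}$ is invertible for these $t$, and all eigenvalues of $W^{1/2}G_RW^{1/2}$ exceed $-1$. The other bound uses $-1\le t\le0$. $\square$

### B. Bounds Independent of the Number of Channels

In this subsection, $z$ includes a component $\sqrt\kappa\,u^a$ with $\kappa>0$. We suppress the current plant mode $i$.

For a family $X(s)\ge0$ indexed by $s\in\{0,1\}^m$, put
$$\Delta_l(s)=X(s^{l\to0})-X(s^{l\to1}),\qquad\mathcal N(s)=\sum_ls_l\Delta_l(s).$$
Call $X$ *$L$-smooth* if, in all modes,
$$0\le\Delta_l(s)\le\beta^{-1}X(s^{l\to1}),\qquad\mathcal N(s)\le LX(s).$$
The family $\hat X(\xi)=\mathbf{diag}\{I,\sum_jp_{ij}X(j,\xi)\}$ is then $L$-smooth too. Its associated matrices are denoted by $\hat\Delta_l$ and $\hat{\mathcal N}$. Inside an expectation, all three are evaluated at the new outcome $\xi$.

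Let $g_l$ be column $l$ of $\begin{bmatrix}D\\B\end{bmatrix}$, and put $c_l=u_lg_l$. When $w=0$, the vector $y=(z,x^+)$ equals $(Cx,Ax)+\sum_l\xi_lc_l$. For independent $\xi_l$ with means $\pi_l$, and for $0<\tau\le1$, define
$$a_1=\mathbb E\sum_l\xi_l\|c_l\|^2_{\hat X},\qquad a_2=\mathbb E\sum_l\xi_l\|y-c_l\|^2_{\hat\Delta_l},\qquad\Phi(\pi,u)=\mathbb E\|y\|^2_{\hat X}+\tau a_1 .$$
Thus $\Phi$ is the cost when each input is also multiplied by an independent variable of mean $1$ and variance $\tau$. Define the Riccati operator $\mathcal R_\tau$ by
$$\|x\|^2_{(\mathcal R_\tau X)(s)}=\min_u\Phi(\pi(s),u).$$
It is monotone. It is also continuous, because $\Phi$ is uniformly strictly convex in $u$.

**Lemma 3.** Suppose the iterates $\mathcal R_\tau^N0$ are bounded, and let $X=\mathcal R_\tau X$ be their limit.

(a) $X$ is $L$-smooth with $L=8\beta^{-4}/\tau$.

(b) For all $s$, $X(s)\le X(0)\le HX(s)$, where $H=\beta^{-34/\beta^4}\exp(2\beta^{-2}\ln^2\tau)$.

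(c) Put $b_l=\|g_l\|^2_{\hat X(0)}>0$. Generate $\xi$ from $s$ by letters $\omega\sim\nu$. Let $u$ be the minimizer at $(x,s)$, and put $f_l=\xi_lu_l$. There is a family $\tilde X\ge0$ such that, for $w=0$ and $u^a_l=f_l+e_l(\omega_l)$ with any mean-zero functions $e_l$,
$$\mathbb E\big[\|z\|^2+\|x^+\|^2_{\tilde X(r^+,\xi)}\big]+\frac{\tau}{2H}\|f\|_b^2\le\|x\|^2_{\tilde X(s)}+\frac{200}{\tau\beta^6}\|e\|_b^2.\tag{9}$$

*Proof:* (a) We first study one application of $\mathcal R_\tau$ to an arbitrary $L$-smooth family. Replace one pair $(\pi_l,u_l)$ by $(t\pi_l,u_l/t)$, where $0<t\le1$. Conditioning on the other channels shows that $\Phi$ increases by exactly
$$(1-t)\mathcal A_l+(t^{-1}-1)\mathcal B_l,\tag{10}$$
where
$$\mathcal A_l=\mathbb E\,\xi_l\Big[\|y-c_l\|^2_{\hat\Delta_l}+\tau\sum_{j\ne l}\xi_j\|c_j\|^2_{\hat\Delta_l}\Big],\qquad\mathcal B_l=(1+\tau)\,\mathbb E\,\xi_l\|c_l\|^2_{\hat X}.$$
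The term linear in $u_l$ does not change, since $\pi_lu_l$ is fixed. Both $\mathcal A_l$ and $\mathcal B_l$ are nonnegative, so $\min_u\Phi$ is nonincreasing in each $\pi_l$. Also, changing one $s_l$ multiplies the probability of any $\xi$ by at most $\beta^{-1}$. Hence $\mathcal R_\tau X$ satisfies the two bounds on $\Delta_l$.

Smoothness and Young's inequality give
$$\sum_l\mathcal A_l\le a_2+\tau La_1,\qquad\sum_l\mathcal B_l\le2a_1,\qquad a_2\le(1+\beta)\mathbb E\|y\|^2_{\hat{\mathcal N}}+2\beta^{-2}a_1.\tag{11}$$
Take the minimizer $u$ at $s$. For each $l$ with $s_l=1$, apply (10) with $t=\mu_l/v_l\ge\beta$, and sum over these $l$. The matrix $\mathcal N'$ associated with $\mathcal R_\tau X$ then satisfies
$$\|x\|^2_{\mathcal N'(s)}\le\theta(a_2+\tau La_1)+2\beta^{-1}a_1.\tag{12}$$
We have $\theta(1+\beta)=1-\beta^2$ and $a_1\le\Phi/\tau$. So (11) and (12) show that $\mathcal R_\tau X$ is $L'$-smooth with
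$$L'=(1-\beta^2)L+4\beta^{-2}/\tau.\tag{13}$$
For $L=8\beta^{-4}/\tau$ we have $L'\le L$. Claim (a) follows by induction and passage to the limit.

(b) The first inequality is monotonicity. For the second, again start with any $L$-smooth family, and put $\varphi(t)=\Phi(t\pi,u/t)$. By (10) and (11),
$$-t\varphi'(t)=\sum_l(\mathcal A_l+\mathcal B_l)\le(2L+4\beta^{-2}/\tau)\varphi(t).$$
Integrate from $\beta$ to $1$. Since $\beta\pi(s)\le\pi(0)$, this gives
$$(\mathcal R_\tau X)(0)\le\beta^{-(2L+4\beta^{-2}/\tau)}(\mathcal R_\tau X)(s).\tag{14}$$

We apply (14) after raising the variance gradually. Put $\vartheta=1-\beta^2/2$ and $\tau_j=\tau\vartheta^{-j}$. Let $j_0$ be the largest index with $\tau_{j_0}\le1$, so that $j_0\le2\beta^{-2}\ln(1/\tau)$. Starting from the fixed point, set $X^{(-1)}=X$ and $X^{(j)}=\mathcal R_{\tau_j}X^{(j-1)}$ for $0\le j\le j_0$.

Since $1-\beta^2\le\vartheta^2$, (13) shows that $X^{(j)}$ is $(8\beta^{-4}/\tau_j)$-smooth. In the last step, the variance is at least $1/2$ and the input family is $16\beta^{-4}$-smooth. Thus (14) gives
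$$X^{(j_0)}(0)\le\beta^{-34/\beta^4}X^{(j_0)}(s).$$
For $c\ge1$ we have $\mathcal R_{\tau_j}(cX)\le c(\tau_j/\tau)\mathcal R_\tau X$. Therefore $X\le X^{(j_0)}\le\tau^{-j_0}X$, which proves (b).

(c) Put $y_e=\sum_le_l(\omega_l)g_l$, so that now $(z,x^+)=y+y_e$. Independence and $\hat X\le\hat X(0)$ give $\mathbb E\|y_e\|^2_{\hat X}\le\|e\|_b^2$.

Since $e_l$ has mean zero, we may subtract from $\hat Xy$ its value at $\xi_l=0$. This yields
$$\mathbb E\,y_e^T\hat Xy=\sum_l\mathbb E\big[e_l\xi_l\,g_l^T\big(\hat Xc_l-\hat\Delta_l(y-c_l)\big)\big]\le\|e\|_b(\sqrt{a_1}+\sqrt{a_2}),$$
by the Cauchy-Schwarz inequality and $\hat\Delta_l\le\hat X(0)$. As $X$ is a fixed point,
$$\mathbb E\|y+y_e\|^2_{\hat X}-\|x\|^2_{X(s)}\le-\tau a_1+2\|e\|_b(\sqrt{a_1}+\sqrt{a_2})+\|e\|_b^2.\tag{15}$$

It remains to absorb $a_2$. By (12), $\|x\|^2_{\mathcal N(s)}\le\theta a_2+10\beta^{-4}a_1$. Young's inequality gives
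$$\mathbb E\|y+y_e\|^2_{\hat{\mathcal N}}\ge(1+\beta^2/2)^{-1}\mathbb E\|y\|^2_{\hat{\mathcal N}}-2\beta^{-2}L\|e\|_b^2 .$$
Use (11) and the bound $[(1+\beta)(1+\beta^2/2)]^{-1}\ge\theta+\beta^2/4$ to obtain
$$\mathbb E\|y+y_e\|^2_{\hat{\mathcal N}}-\|x\|^2_{\mathcal N(s)}\ge\tfrac14\beta^2a_2-12\beta^{-4}a_1-2\beta^{-2}L\|e\|_b^2.\tag{16}$$

Let $\eta=\tau\beta^4/48$ and $\tilde X=X-\eta\mathcal N$. Then $\tilde X\ge0$, because $\eta L=1/6$. Subtract $\eta$ times (16) from (15), and use
$$2\|e\|_b\sqrt{a_1}\le\frac{\tau a_1}4+\frac{4\|e\|_b^2}{\tau},\qquad2\|e\|_b\sqrt{a_2}\le\frac{\eta\beta^2a_2}4+\frac{4\|e\|_b^2}{\eta\beta^2}.$$
The resulting right side is at most $-\tau a_1/2+200\|e\|_b^2/(\tau\beta^6)$. Finally, (b) gives $a_1\ge\|f\|_b^2/H$. $\square$

From now on, fix $0<\varepsilon\le1/2$ and put
$$\tau=\frac{\varepsilon}{1-\varepsilon},\qquad\bar\rho=\frac{\varepsilon\tau^2\beta^6}{1600H}.$$

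**Lemma 4.** Let $\gamma_0>\gamma_c((1-\varepsilon)v,(1-\varepsilon)\mu)$. Then, for some weights $b$, the game $\mathcal G(\nu,\infty,\bar\rho)$ has a certificate on $\{0,\infty\}^m$ at the level $(1+\varepsilon)\gamma_0$.

*Proof:* Enlarge $z$ to $(z,\sqrt\kappa\,x,\sqrt\kappa\,u^a)$ with $\kappa$ small. Lemma 1 gives a linear law and a dissipation inequality for the degraded channels, at a level below $\gamma_0$.

Consider the channels $(v,\mu)$ followed by additional independent erasures of probability $\varepsilon$, which do not affect the channel states. This system can imitate the degraded channels. Keep a virtual state $\xi'\le\xi$, and transmit on channel $l$ only with probability $\pi_l(\xi'_{k-1})/\pi_l(\xi_{k-1})$. Set $\xi'_{l,k}=1$ when the packet is transmitted, delivered and not erased. Given the whole past, these events are independent and have probabilities $(1-\varepsilon)\pi_l(\xi'_{k-1})$. Hence the dissipation inequality remains valid.

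Apply Lemma 1 to the system with the additional erasures, whose mode is $(r_k,\xi_{k-1})$. After rescaling $u$, an erasure is a multiplier of mean $1$ and variance $\tau$. We obtain a family $X^{\rm g}(i,s)\ge0$ and a linear law with
$$\mathbb E\big[\|z\|^2+\|x^+\|^2_{X^{\rm g}}\big]+\tau\,\mathbb E\sum_l\xi_l\|c_l\|^2_{\hat X^{\rm g}}\le\|x\|^2_{X^{\rm g}}+\gamma_0^2\|w\|^2,\tag{17}$$
where $u^a_l=\xi_lu_l$. Taking $w=0$ gives $\mathcal R_\tau X^{\rm g}\le X^{\rm g}$. So Lemma 3 applies, and $X\le X^{\rm g}$. By Lemma 3(b), the second term in (17) is at least $(\tau/H)\|f\|_b^2$, where $f_l=\xi_lu_l$.

We combine the two laws by superposition. Define
$$\|x\|^2_{X^{\rm c}}=\min_{x^1+x^2=x}\Big\{(1+\varepsilon)\|x^1\|^2_{X^{\rm g}}+(1+\varepsilon^{-1})\|x^2\|^2_{\tilde X}\Big\},$$
and choose a minimizer that is linear in $x$. Apply (17) to $(x^1,w)$ and (9) to $(x^2,e)$, and add the two controls. Every Euclidean seminorm satisfies $\|a+a'\|^2\le(1+\varepsilon)\|a\|^2+(1+\varepsilon^{-1})\|a'\|^2$. Therefore
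$$\mathbb E\big[\|z\|^2+\|x^+\|^2_{X^{\rm c}}\big]+\frac\tau{2H}\|f\|_b^2\le\|x\|^2_{X^{\rm c}}+(1+\varepsilon)\gamma_0^2\|w\|^2+\frac{400}{\varepsilon\tau\beta^6}\|e\|_b^2 .$$
Identify $s_l=1$ with $h_l=\infty$. The control has $f_l(*)=0$ whenever $h_l=0$. Multiply the weights by $800/(\varepsilon\tau\beta^6)$ and return to the original $z$. This gives (5), with slack in each of $x$, $w$ and $e$. $\square$

### C. Infinite Horizon Control

We next make the timers finite. Long runs of the letter $*$ are rare, but the disturbance can wait for them. The proof therefore cuts each run at the moment it starts.

**Lemma 5.** Let $K<\infty$ and $W_k=\beta^{-1}\theta^{\max(k,K)/2}$, and assume $4\sum_{k\ge0}W_k\le\rho$. Suppose $\mathcal G(\nu,\infty,\rho)$ has a certificate $X$ on $\{0,\infty\}^m$. Then $\mathcal G(\nu,K,\rho/2)$ has one on $\{0,\dots,K\}^m$, with the same $\gamma$ and $b$.

*Proof:* Choose $\kappa$ as in Note 2. Put $\rho_k=\rho-2\sum_{j\ge k}W_j$, so that $\rho_0\ge\rho/2$ and $\rho_{k+1}=\rho_k+2W_k$.

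Consider $N$-step games with restart value $\infty$, zero terminal cost, and initial timers $h\in\{0,\dots,K,\infty\}^m$. Let $R(h)$ be (6) with $\rho_k$ in place of $\rho$ at step $k$. Let $W$ multiply step $k$ by $W_k$. The operator $R(h)+2W$ is dominated by (6) with constant $\rho$ and initial timers $0$. The certificate shows that the latter is regular, with value at most $X(i,0)$. By Lemma 2(a), all operators below are regular. Put
$$V_N(h)=X_{R(h)},\qquad V_N'(h)=X_{R(h)+2W}.$$

Let $h'$ be obtained from $h$ by changing some entries from $K$ to $\infty$. We claim that
$$V_N(h)\le V'_N(h').\tag{18}$$
The operator $U=R(h)-R(h')$ multiplies $f_{l,k}$ by $\beta^{-1}$ if $l$ is a changed channel, $k\ge K$, and $\omega_{l,0}=\dots=\omega_{l,k}=*$. It vanishes elsewhere. Let $q=Q_{R(h')+W}\,x$. Lemma 2(c) gives $-G_{R(h)}\le(2W)^{-1}$. So (7), with $S=U-W$, yields
$$\|x\|^2_{X_{R(h)}}-\|x\|^2_{X_{R(h')+W}}\le\big\langle q,(U^2-W^2)(2W)^{-1}q\big\rangle.\tag{19}$$

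In the game that defines $q$, the value at step $k$ depends only on $(x_k,r_k,h_k)$. Suppose timer $l$ equals $\infty$. The letters $*$ and $1$ then lead to the same timer and carry the same price. Split each of $f_l$ and $e_l$ into its conditional mean given $\mathbf 1\{\omega_l=0\}$ and a remainder. Changing the signs of both remainders leaves the one-step objective unchanged. Its saddle point is unique, so both remainders vanish. Hence the letters $*$ and $1$ also give the same applied input and the same next state.

For a changed channel $l$, condition on the plant modes, on the other channels, and on the event that $\omega_{l,0},\dots,\omega_{l,k}$ are all different from $0$. By the preceding paragraph, $q_{l,k}(\omega_{l,k})$ is then constant. The conditional probability that all these letters are $*$ is $(\lambda_l/v_l)^{k+1}\le\theta^k$. For $k\ge K$ we have $\beta^{-2}\theta^k=W_k^2$. Thus the right side of (19) is nonpositive, and Lemma 2(a) gives (18).

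Now let $h\in\{0,\dots,K\}^m$. The game defining $V_{N+1}(h)$ has price parameter $\rho_0$ in its first step, and continuation value $V'_N$. The next timers for the restart values $K$ and $\infty$ differ exactly as in (18). The first-step gain therefore satisfies
$$\psi^\kappa_{\rho_0}+\mathbb E\|x^+\|^2_{V_N(r^+,h^+)}\le\|x\|^2_{V_{N+1}(i,h)}$$
for all $(x,w,e)$, where $h^+$ now uses the restart value $K$. The matrices $V_N$ are bounded and increase with $N$. Setting $w=0$ and $e=0$ shows that the gains are bounded. Pass to the limit along a subsequence and apply Note 2. $\square$

Say that a function of $h$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ entries of $h$.

**Lemma 6.** Let $K<\infty$, $\Lambda=2+4K/(\beta\rho)$ and $d\ge2\lceil4\Lambda^4\ln\Lambda\rceil$. Suppose $\mathcal G(\nu_1,K,\rho)$ has a certificate $X$ on $\mathcal H(\nu_1)$. Then there are matrices $P(i,h)$ of degree at most $d$, and gains $F(i,h)$, with the following property. For every law $\nu_2$ that agrees with $\nu_1$ on each set of at most $d+2$ channels, they form a certificate for $\mathcal G(\nu_2,K,\rho/2)$ on $\{0,\dots,K\}^m$, with the same $\gamma$ and $b$.

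Each gain $F(i,h)$ is obtained by $K+1$ backward Riccati steps under $\nu_1$, with terminal cost $X$.

*Proof:* Choose $\kappa$ as in Note 2. Put $\delta=\rho/(4K)$ and $\rho_k=\rho/2+2k\delta$, so that $\rho_K=\rho$.

Consider the $K$-step game under $\nu_1$ with terminal matrix $X(r_K,h_K)$. The vector $h_K$ lies in $\mathcal H(\nu_1)$ and does not depend on the initial timers $h$. Thus $h$ affects only the price. Let $R(h)$ be (6) with $\rho_k$ at step $k$. For $0\le t\le2\delta$, the operator $R(h)+tI$ is dominated by (6) with constant $\rho$ and initial timers $0$. It is therefore regular. Denote its value matrix by $X_t(h)$.

Append one more step, with parameter $\rho_K=\rho$ and terminal matrix $X$. By (5), this preserves regularity and does not increase the value. After its first step, the longer game has continuation value $X_{2\delta}$. Its first-step gain $F(i,h)$ therefore satisfies
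$$\psi^\kappa_{\rho/2}+\mathbb E_{\nu_1}\|x^+\|^2_{X_{2\delta}(r^+,h^+)}\le\|x\|^2_{X_0(i,h)}.\tag{20}$$

We shall find $P$ of degree at most $d$ such that
$$X_0(h)\le P(h)\le X_{2\delta}(h)\qquad\text{for all }h.\tag{21}$$
Let $Q$ and $G$ be the operators of Lemma 2 at the reference price $R(0)+\delta I$. Put $S(h)=R(h)-R(0)$. This operator has degree at most one, and $\|S(h)\|\le\beta^{-1}$. By Lemma 2(c), both $G$ and $G_{R(h)+\delta I}$ have norm at most $1/\delta$.

First we bound the room available in (21). By (7),
$$\frac{d}{dt}X_t(h)=Q^*_{R(h)+tI}Q_{R(h)+tI}.$$
By (8), $\|Qx\|\le\Lambda\|Q_{R(h)+tI}\,x\|$, since $1+(\beta^{-1}+\delta)/\delta=\Lambda$. Integrating gives
$$X_\delta(h)-X_0(h)\ge\delta\Lambda^{-2}Q^*Q,\qquad X_{2\delta}(h)-X_\delta(h)\ge\delta\Lambda^{-2}Q^*Q.\tag{22}$$

Next we approximate $X_\delta$. With $T=I+GS(h)$, equations (7) and (8) give
$$X_\delta(h)=X_\delta(0)+Q^*S(h)T^{-1}Q,\qquad\|T\|\le\Lambda,\quad\|T^{-1}\|\le\Lambda .$$
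Let $n_0=\lceil4\Lambda^4\ln\Lambda\rceil$. Replace $T^{-1}$ in this formula by
$$\Lambda^{-2}\sum_{j<n_0}(I-\Lambda^{-2}T^*T)^jT^*,$$
and let $P(h)$ be the symmetric part of the result. Its degree is at most $2n_0\le d$. The error in $T^{-1}$ is $(I-\Lambda^{-2}T^*T)^{n_0}T^{-1}$, whose norm is at most $\Lambda e^{-n_0/\Lambda^4}\le\Lambda^{-3}$. Since $\beta^{-1}\le\delta\Lambda$, it follows that
$$\pm\big(P(h)-X_\delta(h)\big)\le\delta\Lambda^{-2}Q^*Q .$$
Together with (22), this proves (21).

By (21), inequality (20) remains true with $P$ on both sides. For fixed $(x,f,w,e)$, the vectors $z$ and $x^+$ are sums of functions of single letters, and $h_l^+$ depends only on $\omega_l$. So every term under an expectation involves at most $d+2$ letters. We may therefore replace $\nu_1$ by $\nu_2$, and Note 2 completes the proof. $\square$

The next lemma returns to the real network.

**Lemma 7.** A certificate for $\mathcal G(\nu,K,\rho)$ on $\{0,\dots,K\}^m$ at level $\gamma$ yields a controller that achieves $\gamma$ on the channels $(v,\mu)$. The controller evaluates one gain $F(i,h)$ per step.

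*Proof:* The controller generates letters as follows.

- If $\xi_{l,k-1}=1$, it first draws a label $1$ or $*$, with probabilities $\mu_l/v_l$ and $\lambda_l/v_l$. The letter is this label if the packet arrives, and $0$ otherwise. By sending $\tilde f_l(\text{label})$, it can apply any function $\tilde f_l$ that vanishes at $0$.
- If $\xi_{l,k-1}=0$, the letter is $1$ if the packet arrives. Otherwise it is drawn as $*$ or $0$, with probabilities proportional to $\lambda_l$ and $1-v_l$. By sending $\tilde f_l(1)$, it can apply any function that vanishes at both $0$ and $*$.

Given the past, the letter vector has law $\nu$. Start the timers at $0$. By induction, $h_{l,k}>0$ implies $\xi_{l,k-1}=1$.

Compute $f=F(r_k,h_k)x_k$. If $h_l>0$, apply $\tilde f_l=f_l$. If $h_l=0$, apply
$$\tilde f_l=\mathbf 1\{\omega_l=1\}\,\mathbb Ef_l/\mu_l .$$
The error $e_l=\tilde f_l-f_l$ has mean zero. When $h_l=0$,
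$$\mathbb Ee_l^2=\frac{v_l}{\mu_l}\lambda_lf_l(*)^2\le\beta^{-1}\lambda_lf_l(*)^2 .$$
Thus the price in $\psi_\rho$ is at least $\|e\|_b^2$. By Note 2, for some $\kappa>0$,
$$\mathbb E\big[\|z\|^2+\|x^+\|^2_{X(r^+,h^+)}\big]+\kappa\|x\|^2\le\|x\|^2_{X(i,h)}+(\gamma^2-\kappa)\|w\|^2 .$$
Sum over time. Since $\|u^a\|$ is bounded by a constant times $\|x\|$, Definition 1 holds. $\square$

We now assemble the design condition.

1. Let $K$ be the least integer allowed by Lemma 5 for $\rho=\bar\rho$. Let $d$ be the least integer allowed by Lemma 6 for $\rho=\bar\rho/4$. Both $K$ and $\ln d$ are $O_\beta(\ln^2(1/\varepsilon))$.

2. Construct a law $\nu'$ that agrees with $\nu$ on every set of at most $d+2$ channels and has at most $(2m+1)^{d+2}$ support points. This is the construction of [14], which we recall. The marginals are determined by the probabilities that at most $d+2$ specified channels take specified values in $\{*,1\}$. These are at most $(2m+1)^{d+2}$ linear constraints, including total mass. Add the channels one at a time. Whenever the support is larger than the number of constraints, move the weights along a linear dependence until one of them vanishes.

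3. Seek weights $b$ and a certificate for $\mathcal G(\nu',K,\bar\rho/4)$ on $\mathcal H(\nu')$.

The last step is convex. Inequality (5) forces $X>0$, so we may take as unknowns $Y=X^{-1}$, $Z=FY$ and $\alpha_l=1/b_l$. Substitute $x=Y(i,h)\tilde x$, $f=Z(i,h)\tilde x$ and $e_l=\alpha_l(i)\tilde e_l$. Then (5) becomes
$$\begin{aligned}&\mathbb E_{\nu'}\big[\|z\|^2+\|x^+\|^2_{Y(r^+,h^+)^{-1}}\big]+\sum_l\frac{\frac{\bar\rho}4\mathbb Ef_l^2+\beta^{-1}\mathbf 1\{h_l=0\}\lambda_lf_l(*)^2}{\alpha_l(i)}\\&\qquad<\|\tilde x\|^2_{Y(i,h)}+\gamma^2\|w\|^2+\sum_l\alpha_l(i)\mathbb E\tilde e_l^2\qquad\text{for all }(\tilde x,w,\tilde e)\ne0.\end{aligned}\tag{23}$$
The vectors $z$, $x^+$ and $f$ are linear in $(\tilde x,w,\tilde e)$, with coefficients affine in the unknowns. By a Schur complement, (23) together with $Y>0$ and $\alpha>0$ is an LMI in $(Y,Z,\alpha,\gamma^2)$. It has one block for each plant mode $i$ and each $h\in\mathcal H(\nu')$.

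**Theorem 8.** Assume (3), and let $0<\varepsilon\le1/2$. For any plant (2), let $\hat\gamma\in[0,\infty]$ be the infimum of the levels at which the LMI (23) is feasible.

(a) $\gamma_c(v,\mu)\le\hat\gamma\le(1+\varepsilon)\,\gamma_c((1-\varepsilon)v,(1-\varepsilon)\mu)$.

(b) The size of the LMI, and the number of arithmetic operations needed to form it, are at most
$$\operatorname{poly}(M,\dim x,\dim w,\dim z)\cdot(2m+1)^{O(dK)},\qquad dK\le\exp\big(O_\beta(\ln^2(1/\varepsilon))\big).$$

(c) Every solution at level $\gamma$ yields a randomized mean-square stabilizing controller that achieves $\gamma$ on the channels $(v,\mu)$. Its number of operations per step obeys the bound in (b).

*Proof:* Suppose (23) is feasible at level $\gamma$. Lemma 6, with $(\nu_1,\nu_2)=(\nu',\nu)$, gives a certificate for $\mathcal G(\nu,K,\bar\rho/8)$ on all timer vectors. By Lemma 7, $\gamma$ is achievable. This proves the lower bound in (a). Each gain takes $K+1$ Riccati steps, each over at most $M|\operatorname{supp}\nu'|^{K+1}$ states. This proves (c).

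Conversely, let $\gamma_0>\gamma_c((1-\varepsilon)v,(1-\varepsilon)\mu)$. At the level $(1+\varepsilon)\gamma_0$, Lemmas 4, 5 and 6 successively give certificates for
$$\mathcal G(\nu,\infty,\bar\rho),\qquad\mathcal G(\nu,K,\bar\rho/2),\qquad\mathcal G(\nu',K,\bar\rho/4).$$
The last one, restricted to $\mathcal H(\nu')$, solves (23). This proves the upper bound in (a).

Claim (b) follows from (4) and the construction of $\nu'$. $\square$

With Note 1, the theorem gives a test for the critical arrival probabilities.

**Corollary 9.** Assume (3). If (23) is feasible for some $\gamma$, the plant is mean-square stabilizable at $(v,\mu)$. Otherwise, it is not mean-square stabilizable at $((1-\varepsilon)v,(1-\varepsilon)\mu)$. $\square$

**Remark 1.** The parameters $K$, $d$, $\bar\rho$ and the law $\nu'$ do not depend on the plant. In particular, the size bound is unaffected by slow modes or ill-conditioned Riccati solutions. The theorem counts matrix entries and arithmetic operations, and makes no claim about the bit complexity of semidefinite programming. It also does not assert a factor $1+\varepsilon$ at unchanged arrival probabilities. $\square$

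## IV. An Example With Negative Correlation

The condition $\mu_l\le v_l$ made the all-lost pattern the worst channel state. Without it, finding the worst state can encode a hard combinatorial problem. We use the following result of [15]: there is a constant $c>1$ such that approximating the maximum cut of a cubic graph within the factor $c$ is NP-hard.

**Proposition 10.** Let all channels have $v_l=1/4$ and $\mu_l=3/4$. For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to approximate $\gamma_c(v,\mu)$ within the factor $1+\varepsilon$. It is also NP-hard to compute a number between the two outer terms of (1). Both statements hold for plants with 14 modes and a scalar disturbance.

*Proof:* Take a cubic graph on $m$ vertices, with one channel per vertex. Color its edges greedily with five colors, so that adjacent edges have different colors.

The plant mode is a clock. From mode $0$ it moves to $0$ or $1$ with equal probabilities. From $1$ it runs through $2,\dots,13$ and returns to $0$. The dynamics are:

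- in mode $0$, $x^+=D_1w$ and $z=0$;
- in the modes $j=1,\dots,12$, $x^+=x+B(j)u^a$ and $z=0$;
- in mode $13$, $z=x$ and $x^+=0$.

Each coordinate of $x$ is assigned one or two pairs $(l,j)$, and no pair is used twice. For an assigned pair, column $l$ of $B(j)$ is the unit vector of that coordinate. All other columns vanish.

A coordinate cannot be changed if all its packets are lost. Otherwise, sending the negative of its current value at each opportunity sets it to zero. This policy is therefore optimal. It is stabilizing because the state is erased in each cycle.

Let $\sigma_l=2\xi_{l,k-1}-1$ at a time $k$ when the clock leaves mode $0$. Channel $l$ then loses its packet in mode $j$ with probability
$$q_j(\sigma_l)=\tfrac12\big(1-(-\tfrac12)^{j+1}\sigma_l\big).$$
For an edge $\{a,b\}$ of color $t$, create a coordinate with pairs $(a,2t-1)$ and $(b,2t)$, and with entry $4^t$ in $D_1$. For $w=1$, it contributes $16^tq_{2t-1}(\sigma_a)q_{2t}(\sigma_b)$ to the expected output energy. The coefficient of $\sigma_a\sigma_b$ in this expression is $-1/8$.

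The slopes of $q_{11}$ and $q_{12}$ have opposite signs. Hence one further coordinate per vertex $l$, with pair $(l,11)$ or $(l,12)$ and a suitable bounded entry in $D_1$, cancels the term linear in $\sigma_l$. The total energy is then $E_0+\operatorname{cut}(\sigma)/4$, where $E_0=O(m)$ is known.

Different cycles contribute at different times, and a disturbance applied in mode $0$ survives with probability $1/2$. Consequently,
$$2\gamma_c^2=E_0+\tfrac14\max_\sigma\operatorname{cut}(\sigma).$$
Rounding $D_1$ to accuracy $\varepsilon$ changes $\gamma_c^2$ by $O(\varepsilon m)$. So does multiplying $v$ and $\mu$ by $1-\varepsilon$. The maximum cut is at least $3m/4$. Either approximation in the statement therefore determines it within a factor $1+O(\varepsilon)$. $\square$

## V. Conclusions

For independent, nonnegatively correlated Gilbert-Elliott channels with transition probabilities bounded away from $0$ and $1$, near-optimal $H_\infty$ design does not require the $2^m$ loss patterns to be enumerated. At any fixed tolerance in the attenuation level and the arrival probabilities, an LMI of polynomial size suffices for every jump linear plant. With negative correlation, the corresponding approximation problem is NP-hard. Reducing the exponent to a practical value, and treating lossy measurements, remain open.

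## References

[1] A. Mazumdar, S. Krishnaswamy and S. Majhi, "$H_\infty$ optimal control of jump systems over multiple lossy communication channels," arXiv:1911.00668, 2019.

[2] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, pp. 163–187, 2007.

[3] E. Garone, B. Sinopoli, A. Goldsmith and A. Casavola, "LQG control for MIMO systems over multiple erasure channels with perfect acknowledgment," *IEEE Trans. Autom. Contr.*, vol. 57, no. 2, pp. 450–456, 2012.

[4] J. Moon and T. Başar, "Minimax control of MIMO systems over multiple TCP-like lossy networks," *IFAC Proceedings Volumes*, vol. 47, no. 3, pp. 110–115, 2014.

[5] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[6] Y. Mo, E. Garone and B. Sinopoli, "LQG control with Markovian packet loss," in *Proc. Euro. Contr. Conf.*, 2013, pp. 2380–2385.

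[7] A. Mazumdar, S. Krishnaswamy and S. Majhi, "Linear quadratic optimal control of jump system over multiple erasure channels," in *Proc. MTNS*, 2018.

[8] J. Xu, G. Gu, V. Gupta and Y. Tang, "Optimal stationary state estimation over multiple Markovian packet drop channels," arXiv:2103.03689, 2021.

[9] Z. Du, L. Balzano and N. Ozay, "Mode reduction for Markov jump systems," arXiv:2205.02697, 2022.

[10] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach*. Birkhäuser, 2008.

[11] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, pp. 491–499, 1984.

[12] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[13] L. M. J. Bazzi, "Polylogarithmic independence can fool DNF formulas," *SIAM J. Comput.*, vol. 38, no. 6, pp. 2220–2272, 2009.

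[14] D. Koller and N. Megiddo, "Constructing small sample spaces satisfying given constraints," *SIAM J. Discrete Math.*, vol. 7, no. 2, pp. 260–274, 1994.

[15] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, pp. 123–134, 2000.
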